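# Low-complexity matrix algebras for several secant equations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Di Fiore, Fanelli and Zellini proved that a secant equation $X\mathbf s=\mathbf y$ has a positive definite solution in an algebra diagonalized by two Householder matrices exactly when the angle between $\mathbf s$ and $\mathbf y$ is less than $\pi/2$. We extend their theorem to $m$ equations in $\mathbb R^n$, which need not have a common solution. If $n\ge m(m+3)/2$ and the *sum* of the $m$ angles is less than $\pi/2$, then one algebra, diagonalized by at most $2m$ Householder matrices, contains a positive definite solution of each equation. No weaker condition on the angles alone is sufficient. If the sum is less than $1/10$, then $m$ Householder matrices suffice for every $n$. For equations which have a common positive definite solution, we reduce from $2m$ to $m$ the number of Householder matrices needed to diagonalize one such solution, and we prove that $m$ is optimal in the worst case for $n\ge 2m$.

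KEY WORDS: quasi-Newton methods; matrix algebras; multiple secant equations; Householder matrices

## 1. INTRODUCTION

This paper concerns the matrix algebras on which the adaptive low-complexity quasi-Newton methods are built. In minimizing $f:\mathbb R^n\to\mathbb R$, these methods apply the BFGS update to an element of an algebra

$$\operatorname{sd}U=\{U\operatorname{diag}(\mathbf z)U^*:\mathbf z\in\mathbb C^n\},\qquad U\text{ unitary}.$$

The algebra is fixed in Reference [1]. In the $\mathscr L^k$QN methods of Reference [2] it varies, so as to contain a positive definite (p.d.) solution of the latest secant equation $X\mathbf s=\mathbf y$, where $\mathbf s$ is the step and $\mathbf y$ is the change of the gradient. Theorem 5.1 of Reference [2] says that such an algebra exists iff $\mathbf s^{\rm T}\mathbf y>0$, and its proof yields $U$ as a product of two Householder matrices.

For large problems, the authors of Reference [2] keep the same algebra for as long as it contains a p.d. solution of each new secant equation. This raises the question of how many equations one algebra can serve. Given $m$ pairs of non-zero vectors $\mathbf s_j,\mathbf y_j\in\mathbb R^n$, we say that $\operatorname{sd}U$ *fits* them if

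- for each $j=1,\dots,m$ there is a p.d. matrix $X_j\in\operatorname{sd}U$ such that $X_j\mathbf s_j=\mathbf y_j$.

Adaptive algebras were developed further in References [3–5]. The closest result is due to Cipolla, Di Fiore and Zellini [4]. Let $\mathscr L_B$ be the best approximation of $B$ in $\mathscr L$ in the Frobenius norm. A case of their theorem is the following: if $B$ is symmetric and $V$ has $m\le n/2$ orthonormal columns, then $\mathscr L_BV=BV$ for some $\mathscr L=\operatorname{sd}U$, with $U$ a product of $2m$ Householder matrices.

This gives a fitting algebra when a single p.d. matrix maps $S=[\mathbf s_1\cdots\mathbf s_m]$ to $Y=[\mathbf y_1\cdots\mathbf y_m]$. However, such a matrix can exist only if $S^{\rm T}Y$ is symmetric [6], which generally fails for non-quadratic $f$. Symmetric multisecant methods therefore perturb or relax the equations [6–8].

Here the equations are kept exact and no symmetry is assumed. Set

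$$\theta_j=\angle(\mathbf s_j,\mathbf y_j),\qquad \Theta=\theta_1+\dots+\theta_m .$$

Our main result is that, for $n\ge m(m+3)/2$, all families with angles $\theta_1,\dots,\theta_m$ are fitted by some algebra iff $\Theta<\pi/2$. For $m=1$ this is the criterion of Reference [2]. The proof uses a variational argument to reduce the problem to the zone theorem of Jiang and Polyanskii [9].

Section 2 translates the requirement • into a problem on tight frames. Section 3 proves the main theorem, with a bound on the condition numbers of the $X_j$. Section 4 weakens the restriction on $n$, and removes it when $\Theta$ is small. Section 5 finds the optimal number of Householder factors when the equations have a common p.d. solution. Section 6 discusses costs and limitations.

## 2. SECANT EQUATIONS AND ADMISSIBLE FRAMES

All the matrices that we construct are real, whereas the negative results also hold for complex $U$. For $\mathbf z\in\mathbb R^n\setminus\{\mathbf 0\}$ let $H(\mathbf z)=I-2\mathbf z\mathbf z^{\rm T}/\|\mathbf z\|^2$, and let $H(\mathbf 0)=I$. Denote by $\mathcal U_h$ the set of products of $h$ such matrices. It is closed under transposition, and $\operatorname{rank}(U-I)\le h$ for $U\in\mathcal U_h$.

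Recall that *a linear isometry from an $h$-dimensional subspace of $\mathbb R^n$ into $\mathbb R^n$ extends to an element of $\mathcal U_h$.* Indeed, let it send an orthonormal basis $\{\mathbf f_i\}$ to $\{\mathbf g_i\}$. If $Q$ is orthogonal and $Q\mathbf f_i=\mathbf g_i$ for $i<k$, then $H(Q\mathbf f_k-\mathbf g_k)Q$ has the same property for $i\le k$.

A *system* $\mathcal A$ is a finite family of pairs $(\mathbf a_j,\mathbf b_j)$ in a Euclidean space $E$. Its *length* is

$$\ell(\mathcal A)=\sum_j\angle(\mathbf a_j,\mathbf b_j),$$

where an angle involving a zero vector counts as $0$. A vector $\mathbf v\in E$ is *admissible* if

$$(\mathbf v^{\rm T}\mathbf a_j)(\mathbf v^{\rm T}\mathbf b_j)\ge0\quad\text{for all }j.$$

An *admissible frame* is a finite family of admissible vectors such that $\sum_i\mathbf v_i\mathbf v_i^{\rm T}$ is the identity of $E$. For a linear map $T$, we write $T\mathcal A$ for the system $(T\mathbf a_j,T\mathbf b_j)$. Thus $\mathbf v$ is admissible for $T\mathcal A$ iff $T^{\rm T}\mathbf v$ is admissible for $\mathcal A$.

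**Lemma 2.1**
Let $\rho>1$ and $\rho\Theta\le\pi/2$. Consider the systems of length at most $\rho\Theta$ in spaces of dimension at most $m$.

(i) If each of them has an admissible frame of at most $n-m$ vectors, then $\operatorname{sd}U$ fits the pairs $(\mathbf s_j,\mathbf y_j)$ for some $U\in\mathcal U_{2m}$.

(ii) If each of them has an admissible orthonormal basis, then $\operatorname{sd}U$ fits the pairs for some $U\in\mathcal U_m$.

In both cases the $X_j$ can be chosen with spectral condition number $\operatorname{cond}X_j\le(\rho+1)^2/(\rho-1)^2$.

*Proof*
A pair with $\theta_j=0$ is served by a multiple of $I$ and can be discarded. For each remaining pair, extend the great-circle arc from $\mathbf s_j/\|\mathbf s_j\|$ to $\mathbf y_j/\|\mathbf y_j\|$ equally at both ends, to length $\rho\theta_j$. The new endpoints $\mathbf a_j,\mathbf b_j$ satisfy

$$\frac{\mathbf s_j}{\|\mathbf s_j\|}=p_j\mathbf a_j+q_j\mathbf b_j,\qquad \frac{\mathbf y_j}{\|\mathbf y_j\|}=q_j\mathbf a_j+p_j\mathbf b_j,\tag{1}$$

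where

$$p_j=\frac{\sin((\rho+1)\theta_j/2)}{\sin\rho\theta_j},\qquad q_j=\frac{\sin((\rho-1)\theta_j/2)}{\sin\rho\theta_j}.$$

Since $(\sin x)/x$ decreases on $(0,\pi/2]$, we have $1<p_j/q_j\le(\rho+1)/(\rho-1)$.

Let $P$ be the orthogonal projector onto $E=\operatorname{span}\{\mathbf a_j\}$. As $\mathbf a_j^{\rm T}P\mathbf b_j=\cos\rho\theta_j\ge0$ and $\|P\mathbf b_j\|\le1$, the system $(\mathbf a_j,P\mathbf b_j)$ in $E$ has length at most $\rho\Theta$. Its admissible vectors are admissible for the system $(\mathbf a_j,\mathbf b_j)$, and so are all vectors orthogonal to $E$.

In case (i), let $F=\operatorname{span}\{\mathbf a_j,\mathbf b_j\}$. Form an $n\times n$ matrix $V$ whose columns are an admissible frame of $E$, an orthonormal basis of $F\cap E^\perp$ (at most $m$ vectors), and zero vectors. Then $VV^{\rm T}$ is the projector onto $F$, so $V^{\rm T}$ is isometric on $F$. Choose $U\in\mathcal U_{2m}$ with $U^{\rm T}=V^{\rm T}$ on $F$. This is the usual Naimark dilation of a tight frame.

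In case (ii), choose $U\in\mathcal U_m$ whose first columns are an admissible orthonormal basis of $E$. Its other columns are orthogonal to $E$.

In either case, for all $i,j$, the numbers $\alpha=(U^{\rm T}\mathbf a_j)_i$ and $\beta=(U^{\rm T}\mathbf b_j)_i$ satisfy $\alpha\beta\ge0$. Put $w_{ij}=1$ if both vanish, and otherwise

$$w_{ij}=\frac{q_j\alpha+p_j\beta}{p_j\alpha+q_j\beta}\in\Big[\frac{q_j}{p_j},\frac{p_j}{q_j}\Big].$$

By (1), the matrices $X_j=(\|\mathbf y_j\|/\|\mathbf s_j\|)\,U\operatorname{diag}(w_{1j},\dots,w_{nj})U^{\rm T}$ have the required properties. □

## 3. ONE ALGEBRA FOR SEVERAL SECANT EQUATIONS

**Theorem 3.1**
Let $n\ge m(m+3)/2$ and $\theta_1,\dots,\theta_m\in[0,\pi]$. Every family of $m$ pairs in $\mathbb R^n$ with these angles is fitted by some algebra $\operatorname{sd}U$ iff

$$\Theta=\theta_1+\dots+\theta_m<\frac\pi2 .\tag{2}$$

When (2) holds, one can take $U\in\mathcal U_{2m}$ and

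$$\operatorname{cond}X_j\le\Big(\frac{\pi+2\Theta}{\pi-2\Theta}\Big)^2,\qquad j=1,\dots,m.\tag{3}$$

The steps $\mathbf s_j$ may be linearly dependent, and the bound (3) depends only on $\Theta$.

We shall use the following result. A *zone* of width $w$ on the unit sphere of $\mathbb R^d$, $d\ge2$, is a set $\{\mathbf v:|\mathbf v^{\rm T}\mathbf c|\le\sin(w/2)\}$ with $\|\mathbf c\|=1$.

**Zone theorem** (Reference [9], Theorem 1)
If finitely many zones cover the unit sphere, then their widths add up to at least $\pi$.

We also need two lemmas on the behaviour of the length under a change of inner product. For a system $\mathcal A$ in $\mathbb R^d$ and a positive semidefinite matrix $C$, set

$$\ell_{\mathcal A}(C)=\ell(C^{1/2}\mathcal A).$$

This equals $\ell(T\mathcal A)$ whenever $T^{\rm T}T=C$, and it is unchanged when $C$ is multiplied by a positive scalar. It is lower semicontinuous, because each angle is non-negative, is continuous where its two vectors are non-zero, and vanishes elsewhere.

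Suppose that $\mathbf a,\mathbf b$ are linearly independent and form an angle $\theta$. Let $\mathbf c(\sigma)$, $0\le\sigma\le\theta$, be the unit-speed arc joining their directions, and let $\mathbf t=\mathbf c'$. If $C$ is definite on their plane, integration of the angular speed of $C^{1/2}\mathbf c(\sigma)$ gives

$$\angle(C^{1/2}\mathbf a,C^{1/2}\mathbf b)=\int_0^\theta\omega(C)\,{\rm d}\sigma,\qquad
\omega(C)=\frac{\sqrt{(\mathbf c^{\rm T}C\mathbf c)(\mathbf t^{\rm T}C\mathbf t)-(\mathbf c^{\rm T}C\mathbf t)^2}}{\mathbf c^{\rm T}C\mathbf c}.\tag{4}$$

A linearly dependent pair has the same angle for all p.d. $C$. Hence $\ell_{\mathcal A}$ is smooth on the p.d. matrices.

Given $\mathbf h\in\mathbb R^d$, let $N=\operatorname{diag}(\mathbf h)^2$, and let $\{K_\nu\}$ be the family consisting of

$$\operatorname{diag}(\mathbf h)\qquad\text{and}\qquad\tfrac12(h_i-h_k)(\mathbf e_i\mathbf e_k^{\rm T}+\mathbf e_k\mathbf e_i^{\rm T}),\quad i<k.$$

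For a function $\phi$ smooth near $I$, define

$$\mathcal D\phi=\frac{\rm d}{{\rm d}\tau}\phi(I+\tau N)\Big|_{\tau=0}+\sum_\nu\frac{{\rm d}^2}{{\rm d}\tau^2}\phi(I+\tau K_\nu)\Big|_{\tau=0}.$$

**Lemma 3.2**
(i) $\mathcal D\ell_{\mathcal A}=0$ for every system $\mathcal A$ in $\mathbb R^d$.

(ii) Let $G$ be p.d. and $\psi_G(C)=\log\det C-d\log\operatorname{tr}(GC)$. If the entries of $\mathbf h$ are not all equal, then $\mathcal D\psi_G<0$.

*Proof*
Lagrange's identity gives

$$\sum_\nu(\mathbf x^{\rm T}K_\nu\mathbf x)^2=\Big(\sum_ih_ix_i^2\Big)^2+\sum_{i<k}(h_i-h_k)^2x_i^2x_k^2=\|\mathbf x\|^2\,\mathbf x^{\rm T}N\mathbf x.\tag{5}$$

(i) By (4), it is enough to prove $\mathcal D\omega=0$ for each orthonormal pair $\mathbf c,\mathbf t$. For a symmetric $K$ put $\alpha=\mathbf c^{\rm T}K\mathbf c$, $\beta=\mathbf c^{\rm T}K\mathbf t$, $\gamma=\mathbf t^{\rm T}K\mathbf t$. Then

$$\omega(I+\tau K)=1+\frac\tau2(\gamma-\alpha)+\frac{\tau^2}8\big(3\alpha^2-2\alpha\gamma-4\beta^2-\gamma^2\big)+O(\tau^3).$$

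Write $\xi=\mathbf c^{\rm T}N\mathbf c$ and $\eta=\mathbf t^{\rm T}N\mathbf t$. Substitute $\mathbf x=\mathbf c+z\mathbf t$ in (5) and compare the coefficients of $1$, $z^2$ and $z^4$:

$$\sum_\nu\alpha_\nu^2=\xi,\qquad\sum_\nu(2\alpha_\nu\gamma_\nu+4\beta_\nu^2)=\xi+\eta,\qquad\sum_\nu\gamma_\nu^2=\eta.$$

Therefore $\mathcal D\omega=\frac12(\eta-\xi)+\frac14\big(3\xi-(\xi+\eta)-\eta\big)=0$.

(ii) First,

$$\mathcal D\log\det=\operatorname{tr}N-\sum_\nu\operatorname{tr}K_\nu^2=-\frac12\sum_{i<k}(h_i-h_k)^2<0.$$

We may assume $\operatorname{tr}G=1$, so that $G$ is a convex combination of matrices $\mathbf x\mathbf x^{\rm T}$ with $\|\mathbf x\|=1$. Convexity of the square and (5) give $\sum_\nu(\operatorname{tr}GK_\nu)^2\le\operatorname{tr}(GN)$. Hence

$$\mathcal D\log\operatorname{tr}(G\,\cdot)=\operatorname{tr}(GN)-\sum_\nu(\operatorname{tr}GK_\nu)^2\ge0,$$

and (ii) follows. □

**Lemma 3.3**
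Let $\mathcal A$ be a system in $\mathbb R^d$ with $\ell(\mathcal A)\le\pi/2$.

(i) For every symmetric $M$ with $\operatorname{tr}M\ge0$ there is an admissible $\mathbf u\ne\mathbf 0$ with $\mathbf u^{\rm T}M\mathbf u\ge0$.

(ii) $\mathcal A$ has an admissible frame of at most $d(d+1)/2$ vectors.

*Proof*
(i) It suffices to treat $\ell(\mathcal A)<\pi/2$. The case of equality then follows by replacing $\mathbf b_j$ with $\mathbf b_j+\delta\mathbf a_j$, normalizing $\mathbf u$, and taking a limit point as $\delta\downarrow0$.

We use induction on $d$. For $d=1$ all angles vanish, so every vector is admissible. Let $d\ge2$, and consider the compact set

$$\Gamma=\{C\succeq0:\operatorname{tr}C=1,\ \operatorname{tr}(CM)\ge0\},$$

which contains $I/d$.

Suppose that $\ell_{\mathcal A}(C)<\pi/2$ for some singular $C\in\Gamma$. Apply the induction hypothesis, in the range of $C$, to $C^{1/2}\mathcal A$ and $C^{1/2}MC^{1/2}$. If $\mathbf v$ is the resulting vector, then $\mathbf u=C^{1/2}\mathbf v$ is as required.

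Otherwise, fix $\lambda$ with $\ell(\mathcal A)<\lambda<\pi/2$. The set $\Gamma_0=\{C\in\Gamma:\ell_{\mathcal A}(C)\le\lambda\}$ is compact and consists of p.d. matrices. So $\ell_{\mathcal A}$ and $\psi_I$ are continuous and bounded on it. Let $C_0$ minimize $\ell_{\mathcal A}+\varepsilon\psi_I$ on $\Gamma_0$. For $\varepsilon>0$ small enough, comparison with $I/d$ shows that $\ell_{\mathcal A}(C_0)<\lambda$. Since both functions are invariant under positive scaling, $C_0$ is a local minimizer subject to the single constraint $\operatorname{tr}(CM)\ge0$.

Put $T=C_0^{1/2}$, $\mathcal A'=T\mathcal A$ and $M'=TMT$. The substitution $C=TC'T$ shows that $C'=I$ is a local minimizer of

$$\phi=\ell_{\mathcal A'}+\varepsilon\psi_{C_0}\qquad\text{subject to}\qquad\operatorname{tr}(C'M')\ge0.$$

Choose orthonormal coordinates in which $M'=\operatorname{diag}(\mu_1,\dots,\mu_d)$, with $\mu_1\ge\dots\ge\mu_d$.

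We claim that $\mu_2\le0$. If not, take $\mathbf h=(\mu_2,-\mu_1,0,\dots,0)^{\rm T}$. Then

$$\operatorname{tr}(K_\nu M')=0\ \text{ for all }\nu,\qquad\operatorname{tr}(NM')=\mu_1\mu_2(\mu_1+\mu_2)>0.$$

Thus $I+\tau K_\nu$ satisfies the constraint for both signs of $\tau$, and $I+\tau N$ does so for $\tau\ge0$. By minimality, every term of $\mathcal D\phi$ is non-negative. But $\mathcal D\phi<0$ by Lemma 3.2. This proves the claim.

Since $\operatorname{tr}M'\ge0$, the claim gives $\mu_1\ge0$ and $\mu_i\ge-\mu_1$ for all $i$. Hence

$$\mathbf v^{\rm T}M'\mathbf v\ge\mu_1(2v_1^2-1)\qquad\text{if }\|\mathbf v\|=1.\tag{6}$$

Pairs of $\mathcal A'$ with angle zero impose no condition on admissibility. Any other pair, after normalization, has the form $\cos(\theta/2)\mathbf c\pm\sin(\theta/2)\mathbf t$, where $\theta$ is its angle and $\mathbf c,\mathbf t$ are orthonormal. Associate with it the zone $|\mathbf v^{\rm T}\mathbf c|\le\sin(\theta/2)$, and add the zone $|v_1|\le\sin(\pi/4)$. The total width is $\ell_{\mathcal A}(C_0)+\pi/2<\pi$, so some unit vector $\mathbf v$ lies outside all these zones.

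By (6), $\mathbf v^{\rm T}M'\mathbf v\ge0$. Moreover, $\mathbf v$ is admissible for $\mathcal A'$, because for each of these pairs

$$\cos^2\tfrac\theta2\,(\mathbf v^{\rm T}\mathbf c)^2-\sin^2\tfrac\theta2\,(\mathbf v^{\rm T}\mathbf t)^2\ge(\mathbf v^{\rm T}\mathbf c)^2-\sin^2\tfrac\theta2>0.$$

The vector $\mathbf u=T\mathbf v$ completes the induction.

(ii) The set $\Omega=\{\mathbf u\mathbf u^{\rm T}:\mathbf u\text{ admissible},\ \|\mathbf u\|=1\}$ is compact, and it is non-empty by (i). We use the separation argument familiar from John's theorem on ellipsoids. If $I/d$ were outside the convex hull of $\Omega$, some symmetric $M_0$ would satisfy $\mathbf u^{\rm T}M_0\mathbf u<(\operatorname{tr}M_0)/d$ for all admissible unit vectors. This contradicts (i) for $M=M_0-(\operatorname{tr}M_0)I/d$.

The symmetric matrices of trace one form an affine space of dimension $d(d+1)/2-1$. By Carathéodory's theorem, $I/d$ is a convex combination $\sum_i\lambda_i\mathbf u_i\mathbf u_i^{\rm T}$ of at most $d(d+1)/2$ elements of $\Omega$. The vectors $\sqrt{d\lambda_i}\,\mathbf u_i$ form the frame. □

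*Proof of Theorem 3.1*
If $\Theta=0$, take $U=I$. If $0<\Theta<\pi/2$, take $\rho=\pi/(2\Theta)$. Since $m(m+1)/2\le n-m$, Lemma 3.3(ii) verifies the hypothesis of Lemma 2.1(i). The latter gives both $U$ and (3).

Conversely, let $\Theta\ge\pi/2$. Set

$$\sigma_0=0,\quad\sigma_j=\theta_1+\dots+\theta_j,\quad\mathbf z_j=\cos\sigma_j\,\mathbf e_1+\sin\sigma_j\,\mathbf e_2,\quad(\mathbf s_j,\mathbf y_j)=(\mathbf z_{j-1},\mathbf z_j).$$

Suppose that $\operatorname{sd}U$ fits these pairs. Then each $\theta_j$ is less than $\pi/2$, so some $\sigma_j$ lies in $[\pi/2,\pi)$. A product of p.d. elements of $\operatorname{sd}U$ is p.d. Hence

$$\cos\sigma_j=\mathbf z_0^{\rm T}X_j\cdots X_1\mathbf z_0>0,$$

which is a contradiction. □

## 4. FITTING ALGEBRAS IN SMALLER DIMENSION

For any fixed $\Theta<\pi/2$, the quadratic requirement on $n$ can be replaced by a linear one. For small $\Theta$ it can be dropped.

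**Theorem 4.1**
Consider $m$ pairs in $\mathbb R^n$ with $0<\Theta<\pi/2$, and set $L=\log(\pi/(2\Theta))$.

(i) If $n\ge(5+12/L^2)\,m$, then $\operatorname{sd}U$ fits the pairs for some $U\in\mathcal U_{2m}$.

(ii) If $\Theta<\max\{1/10,\pi/m\}$, then, for any $n$, $\operatorname{sd}U$ fits the pairs for some $U\in\mathcal U_m$.

In particular, one Householder matrix is enough for one pair with $\theta_1<\pi/2$. Two of them, the number used for one pair in Reference [2], are enough for any two pairs with $\theta_1+\theta_2<\pi/2$.

The proof splits the space into small orthogonal pieces. It uses Crofton's formula: a uniformly distributed unit vector $\mathbf v$ satisfies

$$\Pr\{(\mathbf v^{\rm T}\mathbf a)(\mathbf v^{\rm T}\mathbf b)<0\}=\angle(\mathbf a,\mathbf b)/\pi.\tag{7}$$

**Lemma 4.2**
Let $\mathcal A$ be a system in $\mathbb R^d$, and let $k$ be an integer with $4\le k\le d$. Then $I$ is a sum of mutually orthogonal projectors $P$, each of some rank $r\in[k,2k-1]$ and satisfying

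$$\ell(P\mathcal A)\le\ell(\mathcal A)\exp\frac{2+\sqrt2}{\sqrt{r-1}}.\tag{8}$$

*Proof*
Let $P$ project onto a uniformly distributed subspace of dimension $r$, where $3\le r<d$. A uniform unit vector in this subspace is uniform in $\mathbb R^d$, so (7) gives $\mathbb E\,\ell(P\mathcal A)=\ell(\mathcal A)$ for every system.

Formula (4) applies to $C=P$ almost surely, and the law of $\omega(P)$ does not depend on the orthonormal pair $\mathbf c,\mathbf t$. Consequently $\mathbb E\,\omega(P)=1$.

To find the second moment, fix $P$ and let the pair $\mathbf c,\mathbf t$ be uniformly distributed instead. We have $\omega(P)=\|\tilde{\mathbf t}\|/\|P\mathbf c\|$, where $\tilde{\mathbf t}$ is the projection of $\mathbf t$ onto $\operatorname{range}P\cap\mathbf c^\perp$. Given $\mathbf c$, the mean of $\|\tilde{\mathbf t}\|^2$ is $(r-1)/(d-1)$. The variable $\|P\mathbf c\|^2$ has the beta law with parameters $r/2$ and $(d-r)/2$, so its reciprocal has mean $(d-2)/(r-2)$. Thus the variance of $\omega(P)$ is

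$$\delta_r^2=\frac{(r-1)(d-2)}{(d-1)(r-2)}-1=\frac{d-r}{(d-1)(r-2)}.$$

Linearly dependent pairs keep their angle almost surely. By (4) and Minkowski's inequality, the standard deviation of $\ell(P\mathcal A)$ is therefore at most $\delta_r\,\ell(\mathcal A)$.

Now let $d\ge8$, $r=\lfloor d/2\rfloor$ and $r'=d-r$. Then

$$(d-1)(\delta_r^2+\delta_{r'}^2)=\frac{r'}{r-2}+\frac r{r'-2}\le4.$$

From $\max\{x,y\}=(x+y+|x-y|)/2$ we obtain

$$\mathbb E\max\{\ell(P\mathcal A),\ell((I-P)\mathcal A)\}\le\Big(1+\frac{\delta_r+\delta_{r'}}2\Big)\ell(\mathcal A)\le\Big(1+\sqrt{\frac2{d-1}}\Big)\ell(\mathcal A).\tag{9}$$

Choose a splitting for which the maximum does not exceed this bound. Split in this way, recursively, every piece of dimension at least $2k$. A final piece has dimension $r\in[k,2k-1]$, and its $i$th ancestor has a dimension $d_i$ with $d_i-1\ge2^i(r-1)$. Inequality (8) follows from $1+x\le e^x$ and

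$$\sum_{i\ge1}\sqrt{\frac2{2^i(r-1)}}=\frac{2+\sqrt2}{\sqrt{r-1}}.\qquad\square$$

*Proof of Theorem 4.1*
A vector in the range of an orthogonal projector $P$ is admissible for $P\mathcal A$ iff it is admissible for $\mathcal A$. So admissible frames, or bases, of the pieces in Lemma 4.2 combine into one for the whole space.

(i) Let $k=4+\lfloor12/L^2\rfloor$. Since $(2+\sqrt2)^2<12$, there is $\rho>1$ such that

$$\rho\Theta\exp\frac{2+\sqrt2}{\sqrt{k-1}}\le\frac\pi2.$$

Take a system of length at most $\rho\Theta$ in dimension $d\le m$. Apply Lemma 4.2 if $d\ge k$, and keep the space as one piece otherwise. By Lemma 3.3(ii), a piece of dimension $r\le2k-1$ has an admissible frame of at most $r(r+1)/2\le kr$ vectors. The total is at most $km\le n-m$, and Lemma 2.1(i) applies.

(ii) By (7) and the union bound, a random orthonormal basis in dimension $r$ is admissible with probability at least $1-r\ell/\pi$, where $\ell$ is the length of the system. If $\Theta<\pi/m$, we may therefore apply Lemma 2.1(ii) with any $\rho>1$ such that $\rho\Theta<\min\{\pi/m,\pi/2\}$.

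If $\Theta<1/10$, take $\rho=1/(10\Theta)$. The union bound settles the dimensions $d\le3$. For $d\ge4$ use Lemma 4.2 with $k=4$. For $r=4,5,6,7$, the numbers $r\exp((2+\sqrt2)/\sqrt{r-1})$ are less than $28.8$, $27.6$, $27.7$ and $28.3$, respectively. Thus $r\ell<2.9<\pi$ on each piece, and Lemma 2.1(ii) applies again. □

## 5. SECANT EQUATIONS WITH A COMMON SOLUTION

When one p.d. matrix solves all the equations, as happens for a strictly convex quadratic $f$, no condition on $\Theta$ is needed. In this case the $2m$ factors supplied by Reference [4] can be halved.

**Theorem 5.1**
(i) Let $S,Y\in\mathbb R^{n\times m}$, and let $G$ be a real p.d. matrix with $GS=Y$. Then there are $U\in\mathcal U_m$ and a p.d. $X\in\operatorname{sd}U$ such that $XS=Y$ and $\operatorname{cond}X\le\operatorname{cond}G$.

(ii) For every $n\ge2m$ there are $S,Y$ as in (i) such that no algebra $\operatorname{sd}U$ with $\operatorname{rank}(U-I)<m$ contains a p.d. solution of $XS=Y$. In particular, $m-1$ Householder matrices do not suffice.

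The matrix used in (i) is known: it is the block symmetric rank-one update [6] of a multiple of $I$. For $m=1$, the choice of that multiple is studied in References [10, 11]. Our contribution here is the sharp count of the factors.

*Proof*
(i) Let $\gamma$ be the least eigenvalue of $G$, let $R=(G-\gamma I)^{1/2}$, and let $\Pi$ be the orthogonal projector onto the range of $RS$. Set $X=\gamma I+R\Pi R$. Then $XS=\gamma S+R^2S=Y$ and $\gamma I\preceq X\preceq G$.

The matrix $R\Pi R$ has rank at most $m$. Choose $U\in\mathcal U_m$ whose first columns are orthonormal eigenvectors spanning its range. The other columns lie in its kernel, so $X\in\operatorname{sd}U$.

(ii) Define $n\times m$ matrices by

$$S_{ik}=i^{k-1},\qquad Z_{ik}=(-1)^i\binom{n-1}{i-1}i^{k-1}.$$

Any $m$ rows of $S$, or of $Z$, are linearly independent. Also $S^{\rm T}Z=0$, since the difference of order $n-1$ annihilates polynomials of degree at most $2m-2\le n-2$.

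For $\varepsilon>0$ put $Y=Z+\varepsilon S$. Then $S^{\rm T}Y=\varepsilon S^{\rm T}S$ is p.d., and

$$G=Y(S^{\rm T}Y)^{-1}Y^{\rm T}+I-S(S^{\rm T}S)^{-1}S^{\rm T}$$

is a p.d. solution of $GS=Y$.

Suppose that for every $\varepsilon>0$ some p.d. solution lies in an algebra $\operatorname{sd}U_\varepsilon$ with $\operatorname{rank}(U_\varepsilon-I)<m$. Each row of $U_\varepsilon^*Y$ is a positive multiple of the corresponding row of $U_\varepsilon^*S$. Hence

$$\sum_i\|\mathbf e_i^{\rm T}U_\varepsilon^*S\|\,\|\mathbf e_i^{\rm T}U_\varepsilon^*Y\|=\operatorname{tr}(S^{\rm T}Y)=\varepsilon\|S\|_F^2.$$

Let $U$ be a limit point of $U_\varepsilon$ as $\varepsilon\downarrow0$. Then $\operatorname{rank}(U-I)<m$, and for each $i$ the $i$th row of $U^*S$ or of $U^*Z$ vanishes. So $U^*W$ has at least $m$ zero rows for $W=S$ or $W=Z$. On these rows $(I-U^*)W$ agrees with $W$. It therefore has rank $m$, a contradiction. □

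The construction of Reference [4] has the further property that the solution is the best approximation of a prescribed matrix. If this property is required, then the number $2m$ cannot be improved for large $n$.

**Proposition 5.2**
For $n>20m^2$ there are a p.d. matrix $B$ and an $n\times m$ matrix $S$ with orthonormal columns such that $\mathscr L_BS=BS$, with $\mathscr L=\operatorname{sd}U$, implies $\operatorname{rank}(U-I)\ge2m$.

*Proof*
For $k=1,\dots,m$ let

$$S_{ik}=\sqrt{2/n}\,\cos(2\pi ik/n),\qquad Z_{ik}=\sqrt{2/n}\,\sin(2\pi ik/n).$$

The matrix $[S\ Z]$ has orthonormal columns, and its rows have norm $\sqrt{2m/n}$. Set $W=SZ^{\rm T}+ZS^{\rm T}$ and $B=2I+W$. Then $\|W\|_2=1$ and $\|W\|_F=\sqrt{2m}$.

We have $\mathscr L_W=UDU^*$, where $D$ is the diagonal part of $U^*WU$. In particular $\mathscr L_W$ is Hermitian and $\|\mathscr L_W\|_2\le1$. The equation $\mathscr L_BS=BS$ reads $\mathscr L_WS=Z$.

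If $\operatorname{rank}(U-I)<2m$, then $U^*$ fixes a unit vector $\mathbf x=S\mathbf p+Z\mathbf q$. Hence

$$\|\mathscr L_W\mathbf x\|=\|D\mathbf x\|\le\|D\|_F\max_i|x_i|\le\eta:=2m/\sqrt n.$$

Now $\mathbf q=Z^{\rm T}\mathbf x=S^{\rm T}\mathscr L_W\mathbf x$ gives $\|\mathbf q\|\le\eta$, and $Z\mathbf p=\mathscr L_W\mathbf x-\mathscr L_WZ\mathbf q$ gives $\|\mathbf p\|\le2\eta$. Thus $1\le5\eta^2=20m^2/n$, contrary to the hypothesis. □

## 6. COST AND SCOPE OF THE CONSTRUCTIONS

Table I compares the results above with the earlier ones.

Table I. Householder factors sufficient for a fitting algebra.

| Result | Pairs | Hypotheses | Factors |
|---|---|---|---|
| Reference [2] | $1$ | $\theta_1<\pi/2$ | $2$ |
| Reference [4] | $m$ | common p.d. solution, $n\ge2m$ | $2m$ |
| Theorem 3.1 | $m$ | $\Theta<\pi/2$, $n\ge m(m+3)/2$ | $2m$ |
| Theorem 4.1(i) | $m$ | $0<\Theta<\pi/2$, $n\ge(5+12/L^2)m$ | $2m$ |
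| Theorem 4.1(ii) | $m\le2$ | $\Theta<\pi/2$ | $m$ |
| Theorem 4.1(ii) | $m$ | $\Theta<1/10$ | $m$ |
| Theorem 5.1 | $m$ | common p.d. solution | $m$ |

In every case $U$ and the matrices $X_j$ can be stored in $O(mn)$ locations, and a system with matrix $X_j$ can be solved in $O(mn)$ operations. Lemma 2.1 reduces the construction of $U$, in $O(m^2n)$ operations, to a problem whose size does not depend on $n$.

For $\Theta<1/10$ this smaller problem can be solved by random sampling. Put $x=\sqrt{2/(d-1)}$, and accept a random splitting in dimension $d$ if both projected lengths are at most $e^x$ times the current length. This preserves (8). By (9) and Markov's inequality, a trial succeeds with probability at least $1-(1+x)e^{-x}$, which is of order $1/d$. On each final piece a random basis is admissible with probability at least $1-2.9/\pi$. So the expected work, in exact arithmetic, is polynomial in $m$. In the full range $\Theta<\pi/2$, Lemma 3.3 is an existence proof, and we claim no such bound.

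Condition (2) is sharp among conditions on the angles alone, although particular families with larger $\Theta$ may be fitted, as Theorem 5.1 shows. Our results concern pairs that are already known, and they make no assertion about the convergence rate of a method using these algebras. We do not know whether (2) is sufficient in every dimension when $m\ge3$.
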